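# Angle-Displacement Rigidity and Distributed Network Localization: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main localization theorem of Fang, Li and Xie. The setting is a network of distinct points in 3-D space with at least two anchor nodes, exact displacement constraints, and angle constraints that involve anchors only. If such a network is infinitesimally angle-displacement rigid, then it is localizable, and their distributed protocol converges exponentially to the true positions from every initial estimate. The proof turns an arbitrary ambiguity in the free nodes into a test motion and evaluates one identity at two pairs of nodes. It uses neither the formula for the angle constraints nor the arrangement of the anchors. In the same setting, the conclusion also holds whenever the rigidity matrix has nullity at most eight.

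**Index Terms.** Angle-displacement rigidity, network localizability, distributed localization.

## I. Introduction

Many tasks of a sensor network require its nodes to know where they are. Usually a few anchor nodes have this information, and the free nodes must infer it from relative measurements. Linear protocols for this purpose have been built from distances [2], [3] and from bearings in a common frame [4]. Fang, Li and Xie [1] treat five kinds of measurements in unaligned local frames by converting each into linear *displacement constraints*. They extend the method to mixed measurements in [5].

Two questions arise: whether the constraints determine the free nodes, and whether a distributed protocol finds them. The main theorem of [1], Theorem 8 there, answers both. It says that the protocol converges globally and exponentially if the network is infinitesimally angle-displacement rigid and has three non-collinear anchors, under standing assumptions on positions and neighbors. (Result numbers in [1], [4] and [5] refer to the arXiv versions.)

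The proof in [1] follows the scheme of Zhao and Zelazo [4], and we know of no later proof by another route. It computes the rows of the rigidity matrix, identifies the trivial motions, studies the minimizers of a cost function, and derives two criteria for localizability. It then uses the fact that no nonzero trivial motion leaves all anchors at rest. This last step depends on where the anchors are, because a rotation can fix a whole line.

Our proof removes the need for that step. Suppose a motion leaves the anchors at rest but moves a free node. Applying one linear map to all its velocities gives another such motion, so we may aim the free node directly away from an anchor. One distance then grows while the distance between two anchors stays constant, and no trivial motion behaves in this way. Table I compares the two proofs.

**Table I.** Comparison with the proof in [1].

| Ingredient | In [1] | In Theorems 1 and 3 below |
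|---|---|---|
| Angle constraints | Jacobian computed and tested on each kind of trivial motion (Lemma 2) | Only the fact that they contain no free node |
| Uniqueness | Cost function, minimizers and two criteria (Lemma 4, Theorems 4 and 5) | Subtraction of two solutions |
| Use of rigidity | Separate non-coplanar and coplanar statements (Theorems 6 and 7) | One identity at two pairs of nodes |
| Anchors used | Four non-coplanar or three non-collinear | Any two |

The contributions, all under Assumption 1 below, are as follows.

1. We prove the convergence theorem of [1] directly from the definitions (Theorems 1 and 3).
2. The definition of rigidity in [1] also has a numerical form, namely that the rigidity matrix has nullity seven. We show that nullity at most eight is enough (Theorem 2), so both forms are covered.
3. We replace the reflection arguments in the appendix of [1], which show how many anchors are necessary, by a single observation (Lemma 1).

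Section II fixes the model. Section III treats localizability, and Section IV treats the protocol. Section V works through an example, and Section VI concludes.

## II. Preliminaries

### A. Notations

A network has nodes $1,\dots,n$ at positions $p_1,\dots,p_n\in\mathbb R^3$, and $e_{jk}=p_k-p_j$. Nodes $1,\dots,n_a$ are anchors and the others are free, with $n_a<n$. A vector $u\in\mathbb R^{3n}$ has blocks $u_1,\dots,u_n\in\mathbb R^3$, and $u_a$, $u_f$ denote its anchor and free parts. The norm is Euclidean and $\otimes$ is the Kronecker product.

### B. Displacement and Angle Constraints

A *displacement constraint* is a relation $\sum_j\mu_{ij}e_{ij}=0$ with known real coefficients, where $j$ runs over some neighbors of node $i$. Collecting terms, we write the $r$th constraint as

$$
\sum_{j=1}^n c_{rj}\,p_j=0,\qquad\text{where}\quad \sum_{j=1}^n c_{rj}=0. \tag{1}
$$

Put $H=(c_{rj})\otimes I_3$ and split its columns as $H=[H_a\ \ H_f]$. Then $Hp=0$.

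An *angle constraint* is a relation

$$
w_{ik}\,e_{ik}^Te_{ij}+w_{ki}\,e_{ki}^Te_{kj}=0 \tag{2}
$$

with known real coefficients.

**Assumption 1.** The positions are distinct, and $n_a\ge2$. The constraints (1) and (2) hold exactly at $p$. Each angle constraint involves anchors only.

*Remark 1.* Assumption 1 holds in the setting of [1, Theorem 8]; for the last condition see [1, Section III-B]. The further conditions in [1] on neighbors serve to build the constraints from measurements. Our results apply to any family of constraints, however obtained, so we do not need those conditions. A planar network is regarded as a subset of $\mathbb R^3$, as in [1].

### C. Angle-Displacement Rigidity

The *rigidity matrix* $R$ is the Jacobian at $p$ of the left-hand sides of (2) and (1), with the coefficients held fixed. No free node occurs in (2), so

$$
R=\begin{bmatrix}B&0\\ H_a&H_f\end{bmatrix} \tag{3}
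$$

for some matrix $B$.

**Definition 1 (Motions and Rigidity [1], [5]).** A *motion* is a vector $v$ with $Rv=0$. It is *trivial* if it combines a scaling, a rotation and a translation, that is, if

$$
v_j=(sI_3+A)p_j+\tau\quad\text{for all } j \tag{4}
$$

with $s\in\mathbb R$, $A^T=-A$ and $\tau\in\mathbb R^3$. The network is *infinitesimally angle-displacement rigid* if every motion is trivial.

Since $e^TAe=0$ for every vector $e$, a trivial motion satisfies the familiar identity

$$
e_{jk}^T(v_k-v_j)=s\,\|e_{jk}\|^2\quad\text{for all } j,k. \tag{5}
$$

In words, it stretches all distances at the same relative rate $s$.

## III. Network Localizability

### A. Localizability of Rigid Networks

**Definition 2 (Localizability [1]).** The network is *localizable* if $p$ is the only solution of $H\hat p=0$, $\hat p_a=p_a$.

Subtracting $p$ shows that the solutions form the set $p+\mathcal U$, where

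$$
\mathcal U=\{u\in\mathbb R^{3n}: u_a=0,\ Hu=0\}.
$$

So the network is localizable exactly when $\mathcal U=\{0\}$. By (3), $\mathcal U$ is the set of motions that vanish at the anchors.

**Theorem 1 (Rigidity Implies Localizability).** *Under Assumption 1, an infinitesimally angle-displacement rigid network is localizable.*

*Proof.* Let $u\in\mathcal U$, let $i$ be a free node, and define

$$
v_j=(u_i^Tu_j)\,e_{1i},\qquad j=1,\dots,n. \tag{6}
$$

Then $v_a=0$, and $\sum_jc_{rj}v_j=\big(u_i^T\sum_jc_{rj}u_j\big)e_{1i}=0$ for each $r$. Hence $v\in\mathcal U$, so $v$ is a motion and is therefore trivial. For the pairs $(1,2)$ and $(1,i)$, identity (5) reads

$$
0=s\,\|e_{12}\|^2,\qquad \|u_i\|^2\|e_{1i}\|^2=s\,\|e_{1i}\|^2 .
$$

Thus $\|u_i\|^2=s=0$. As $i$ was arbitrary, $u=0$. ∎

*Remark 2.* The vector $v$ is the image of $u$ under the linear map $e_{1i}u_i^T$, applied at every node. It is well known in affine and universal rigidity that relations such as (1) survive a common linear map [6], [7]. Our contribution is to apply this fact to the ambiguity $u$, with the particular map in (6).

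### B. Rank Condition and Position of the Anchors

The two results in this subsection are not used in the proof of Theorem 1. Both are proved in the Appendix.

Definition 7 of [1] restates rigidity as $\dim\operatorname{Null}(R)=7$. The next theorem handles that form directly, without assuming that the two forms agree.

**Theorem 2 (Rank Condition for Localizability).** *Under Assumption 1, a network with $\dim\operatorname{Null}(R)\le8$ is localizable.*

**Lemma 1.** *Under Assumption 1, every node of a localizable network lies in the affine hull of the anchors.*

*Remark 3.* Lemma 1 contains Lemmas 5 and 6 of [1], and it parallels Zhao's condition that the leaders of an affine formation affinely span the space [8]. Combined with Theorem 1, it shows that a rigid network satisfying Assumption 1 automatically has three non-collinear anchors unless all its nodes are collinear. It has four non-coplanar anchors unless all its nodes are coplanar. The benefit of asking for only two anchors is therefore that their geometry need not be checked or used.

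## IV. Distributed Network Localization Protocol

### A. Convergence

Let $D=R^TR$. By (3), its blocks in the rows of the free nodes are $D_{ff}=H_f^TH_f$ and $D_{fa}=H_f^TH_a$. The protocol of [1] is

$$
\dot{\hat p}_f=-D_{ff}\,\hat p_f-D_{fa}\,p_a. \tag{7}
$$

At a free node $i$ it reads $\dot{\hat p}_i=-\sum_rc_{ri}\sum_jc_{rj}\hat p_j$, with $\hat p_j=p_j$ at the anchors. Each node thus uses only the constraints in which it occurs.

**Theorem 3 (Convergence of the Protocol).** *Let Assumption 1 hold. Suppose that the network is infinitesimally angle-displacement rigid, or that $\dim\operatorname{Null}(R)\le8$. Then $\lambda=\lambda_{\min}(D_{ff})$ is positive, and every solution of (7) satisfies*

$$
\|\hat p_f(t)-p_f\|\le e^{-\lambda t}\,\|\hat p_f(0)-p_f\|,\qquad t\ge0. \tag{8}
$$

*Proof.* Since $H_ap_a=-H_fp_f$, the error $x=\hat p_f-p_f$ obeys

$$
\dot x=-H_f^TH_f\,x. \tag{9}
$$

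By Theorem 1 or Theorem 2, respectively, $\mathcal U=\{0\}$, which says that $H_f$ is injective. So $H_f^TH_f$ is positive definite, and solving (9) in an orthonormal eigenbasis gives (8). ∎

By Remark 1, Theorem 3 contains [1, Theorem 8] under either form of the definition of rigidity.

### B. Relation to the Existing Criteria

The same computation recovers the necessary and sufficient conditions of [1, Theorems 4, 5 and 9]. Their bearing-based versions are due to Zhao and Zelazo [4, Theorems 1, 2 and 4], as is the use of the free block to analyze the protocol.

**Theorem 4 (Equivalent Conditions).** *Under Assumption 1, the following are equivalent:*

- *(a) the network is localizable;*
- *(b) no nonzero motion vanishes at all anchors;*
- *(c) $D_{ff}$ is nonsingular;*
- *(d) every solution of (7) converges to $p_f$.*

*When they hold, $p_f=-D_{ff}^{-1}D_{fa}p_a$.*

*Proof.* Each of (a)–(c) says that $H_f$ is injective. If it is, (9) gives (d). If it is not, a nonzero vector in its null space is a constant solution of (9), so (d) fails. The formula follows from $H_f^THp=0$. ∎

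*Remark 4.* Two anchors also suffice in the bearing-based theory [4, Corollary 3], where the trivial motions include no rotations. That argument shows that a trivial motion fixing two anchors is zero, which is false here in general. The test motion (6) avoids the difficulty, because the rotation $A$ does not appear in (5).

## V. Example

Take anchors $p_1=(0,0,0)^T$, $p_2=(1,0,0)^T$, $p_3=(0,1,0)^T$ and a free node $p_4=(1,1,0)^T$. Use the constraints

$$
e_{42}+e_{43}-e_{41}=0,\qquad e_{13}^Te_{12}=0,\qquad e_{23}^Te_{21}-e_{32}^Te_{31}=0 .
$$

Write $\alpha=v_2-v_1$ and $\beta=v_3-v_1$. A vector $v$ is a motion exactly when

$$
v_4=v_1+\alpha+\beta,\qquad \alpha_2+\beta_1=0,\qquad \alpha_1=\beta_2 .
$$

So $R$ has nullity seven. Every motion has the form (4), with $\tau=v_1$ and with $sI_3+A$ having the columns $\alpha$, $\beta$ and $(-\alpha_3,-\beta_3,\alpha_1)^T$. Hence the network is rigid. The protocol is $\dot{\hat p}_4=p_2+p_3-p_1-\hat p_4$, and (8) holds with $\lambda=1$.

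If one angle constraint is deleted, the nullity becomes eight. The network is no longer rigid, but Theorem 2 still applies.

If both are deleted and node 3 is made free, the nullity becomes nine. Nodes 3 and 4 can then be translated together, so the network is not localizable. Under Assumption 1, the bound in Theorem 2 therefore cannot be raised.

## VI. Conclusion

For networks satisfying Assumption 1, the convergence theorem of Fang, Li and Xie follows from one test motion and a linear error equation. Theorem 1 uses nothing about the angle constraints except the zero block in (3), so it remains true if they are replaced by any other differentiable constraints among the anchors. Noisy measurements, and angle constraints that involve free nodes, are outside the scope of this paper.

## Appendix

### A. Proof of Theorem 2

First, every vector $v$ of the form (4) is a motion. Put $W=sI_3+A$. By (1),

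$$
\sum_jc_{rj}v_j=W\sum_jc_{rj}p_j+\Big(\sum_jc_{rj}\Big)\tau=0 .
$$

The derivative along $v$ of any product $e_{ik}^Te_{ij}$ is $e_{ik}^T(W+W^T)e_{ij}=2s\,e_{ik}^Te_{ij}$. So the derivative of the left-hand side of (2) is $2s$ times its value, which is zero.

These motions give nodes 1 and 2 any prescribed velocities. Indeed, writing $Ae=\omega\times e$, the difference $v_2-v_1=s\,e_{12}+\omega\times e_{12}$ ranges over $\mathbb R^3$, and $\tau$ then sets $v_1$.

Now suppose that the network is not localizable, and choose $u\in\mathcal U$ and a node $i$ with $u_i\ne0$. As in (6), for every $b\in\mathbb R^3$ the vector with blocks $(u_i^Tu_j)\,b$ lies in $\mathcal U$. It vanishes at nodes 1 and 2 and equals $\|u_i\|^2b$ at node $i$. Hence the linear map $v\mapsto(v_1,v_2,v_i)$ takes $\operatorname{Null}(R)$ onto $\mathbb R^9$, and $\dim\operatorname{Null}(R)\ge9$. ∎

### B. Proof of Lemma 1

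Suppose that $p_i$ lies outside the affine hull of the anchors. Choose an affine function $h:\mathbb R^3\to\mathbb R$ that vanishes at the anchors but not at $p_i$. By (1), $\sum_jc_{rj}h(p_j)=0$ for each $r$. For any nonzero $b\in\mathbb R^3$, the blocks $u_j=h(p_j)\,b$ therefore form a nonzero element of $\mathcal U$, so the network is not localizable. ∎
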